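# Optimal Rates for Private Prediction from Experts in the Realizable Regime and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private (DP) prediction from $d$ experts over $T$ rounds against an oblivious adversary. Let $L^\star$ be the loss of the best expert and let $m=\min\{\log d,\log(1/\delta)\}$. We give an $(\varepsilon,\delta)$-DP algorithm that does not know $L^\star$ and has expected regret
$$O\Big(\sqrt{L^\star\log d}+\varepsilon^{-1}\big(\sqrt m\,\log^{3/2}d+\log d\,\log^{3/2}T\big)\Big).$$
The first term is the optimal non-private regret, with no dependence on $\varepsilon$ and no extra logarithm. We also prove that regret $\Omega(\min\{T,\varepsilon^{-1}\sqrt m\log^{3/2}d\})$ is unavoidable for $\delta\le(\varepsilon/\log d)^2$, even when $L^\star=0$. This closes the gap between $\log d$ and $\log^{3/2}d$ left by Asi, Feldman, Koren and Talwar. For pure DP, the two results show that the minimax regret is $\Theta(\min\{T,\sqrt{T\log d}+\varepsilon^{-1}\log^2d\})$ for all large $d$ with $\log d\ge\log^{3/2}(1/\varepsilon)$.

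## 1 Introduction

In differentially private online prediction from experts (DP-OPE), an algorithm chooses an expert $x_t\in[d]$ in each of $T$ rounds, then sees a loss function $\ell_t:[d]\to[0,1]$ and pays $\ell_t(x_t)$. Its total loss should be close to the loss $L^\star$ of the best expert, and its choices should reveal little about any single $\ell_t$. Throughout the paper,
$$m=\min\{\log d,\log(1/\delta)\},\qquad \Pi=\frac{\sqrt m\,\log^{3/2}d+\log d\,\log T}{\varepsilon}.$$
Under pure DP we have $m=\log d$.

Asi, Feldman, Koren and Talwar [AFKT23a] obtained regret $O(L^\star\log d+\Pi)$ for any constant failure probability. This is polylogarithmic in the realizable case $L^\star=0$, but it grows linearly with $L^\star$. Their lower bound is $\Omega(\varepsilon^{-1}\log d)$, and they asked whether the power of $\log d$ in $\Pi$ can be reduced.

Two recent papers improve the upper bound when $L^\star>0$. Li and Ye [LY26] replace the linear dependence by $\widetilde O(\sqrt{L^\star/\varepsilon})$, so that privacy still multiplies the leading term. Asi, Feldman, Kale, Koren, Singhal and Talwar [AFK+26] obtain $\widetilde O(\sqrt T+1/\varepsilon)$. Their bound does not adapt to $L^\star$, and it hides polylogarithmic factors in $d$ and $T$ whose necessity they leave open.

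Powers of $\log d$ matter when the experts discretize a parameter space, because $\log d$ is then proportional to the dimension. This paper determines the right powers.

### 1.1 Contributions

- **Optimal small-loss regret with an additive cost of privacy.** Without knowing $L^\star$, our algorithm has expected regret (Theorem 2)
$$O\left(\sqrt{L^\star\log d}+\Pi+\min\left\{\frac{\log d\,\log^{3/2}T}{\varepsilon},\ \sqrt{\frac{L^\star\log d\,\log T}{\varepsilon}}\right\}\right).\tag{1}$$
Up to constants, (1) never exceeds the bounds of [AFKT23a] and [LY26]. As in [LY26] and the private result of [AFK+26], the guarantee is in expectation, whereas [AFKT23a] also bound the tail.

- **A tight lower bound in the realizable case.** The term $\varepsilon^{-1}\sqrt m\log^{3/2}d$ is necessary for every private algorithm (Theorem 4). The realizable bound of [AFKT23a] therefore has the optimal dependence on $d$ and $\delta$, which answers their question in the negative.

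- **Minimax rates up to constants.** The upper and lower bounds match for every $L^\star$ when $\log^3T\le m\log d$. For worst-case losses they match for every $T$ when $\log^3(1/\varepsilon)\le m\log d$ (Corollary 5).

- **Faster rates for private online convex optimization (DP-OCO).** In dimension $d$ we obtain regret $\widetilde O(\sqrt{dL^\star}+d^{3/2}/\varepsilon)$, and $\widetilde O(\sqrt{dL^\star}+d^2/\varepsilon)$ under pure DP (Theorem 3). The corresponding earlier bounds are $\widetilde O(dL^\star+d^{3/2}/\varepsilon)$ [AFKT23a] and $\widetilde O(d^2\sqrt T+d^5/\varepsilon)$ [AFK+26].

| | Regret under pure DP |
|---|---|
| Upper bound [AFKT23a] | $L^\star\log d+\Pi$ |
| Upper bound [LY26] | $(\log d+\sqrt{\log d\log T})\sqrt{L^\star/\varepsilon}+\Pi\log(2+L^\star)$ |
| Upper bound [AFK+26] | $(\sqrt T+1/\varepsilon)\,\mathrm{polylog}(d,T)$ |
| **Upper bound, this work** | $\sqrt{L^\star\log d}+(\log^2d+\log d\log^{3/2}T)/\varepsilon$ |
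| Lower bound [AFKT23a] | $(\log d)/\varepsilon$ |
| **Lower bound, this work** | $(\log^2d)/\varepsilon$ |

*Table 1: Bounds for DP-OPE with $\delta=0$. The lower bounds hold for $L^\star=0$ and are capped at $T$.*

### 1.2 Related work

Agarwal and Singh [AS17] combined Hedge with the binary tree mechanism [DNPR10, CSS11], at an additive privacy cost that is polynomial in $d$. For large $d$, the algorithms of [AFKT23a, AFKT23b, AKLT24, LY26] save privacy by switching rarely.

The work closest to our upper bound is [AFK+26], and our algorithm follows its overall plan. That plan is to hedge over a small pool of experts, to admit rising experts at random thresholds early enough to earn a surplus, and to spend the surplus on a smaller learning rate. Their epochs use polylogarithmically many experts and a recursive procedure. Our contribution is a phase built from two independent perturbed leaders [KV05]. It uses $O(1)$ experts and earns a constant fraction of the inverse learning rate, which is what sharp rates require.

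Our lower bound combines three known tools:

- random halving of the experts, used for switching and subscription lower bounds in [AT18, AFK+26];
- fingerprinting for top-$k$ selection [SU17];
- group privacy as a way to gain a factor $\sqrt{\log(1/\delta)}$ [SU16].

The new steps are a reduction that extracts a top-$k$ selector from an arbitrary online learner, and a prior under which selection is hard although some expert is perfect.

Li, Wang and Ye [LWY24] proved a complementary lower bound for constant $\varepsilon$ and small $\delta$. It implies that a term $\log d\log T$ is needed for long horizons.

## 2 Preliminaries

The losses $\ell_1,\dots,\ell_T\in[0,1]^d$ are fixed before the game. We write $L_t(x)=\sum_{i\le t}\ell_i(x)$ and $L^\star=\min_xL_T(x)$. The regret is $\sum_t\ell_t(x_t)-L^\star$. Logarithms are natural. We assume $d,T\ge3$, $0<\varepsilon\le1$ and $0\le\delta\le1/2$.

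**Definition 2.1.** Two distributions $\mu,\nu$ are *$(\varepsilon,\delta)$-close* if $\mu(E)\le e^\varepsilon\nu(E)+\delta$ and $\nu(E)\le e^\varepsilon\mu(E)+\delta$ for every event $E$. An algorithm is *$(\varepsilon,\delta)$-DP* if its laws of $(x_1,\dots,x_T)$ are $(\varepsilon,\delta)$-close on any two loss sequences that differ in one round.

### 2.1 Background on differential privacy

**Lemma 2.2 (Composition [DR14, BS16]).** *Consider two random sequences. Suppose that, given any common history, the laws of their $i$-th entries are $(\varepsilon_i,0)$-close. Let $\rho=\sum_i\varepsilon_i^2$. Then the laws of the sequences are $(\sum_i\varepsilon_i,0)$-close. They are also $(\rho/2+\sqrt{2\rho\log(1/\delta)},\delta)$-close for every $\delta\in(0,1)$.*

**Sparse vector technique.** AboveThreshold adds $\mathrm{Lap}(2/\varepsilon)$ noise to a threshold $\theta$ and fresh $\mathrm{Lap}(4/\varepsilon)$ noise to each query of sensitivity 1. It halts at the first noisy query that reaches the noisy threshold, and it is $\varepsilon$-DP [DR14, Theorem 3.23]. If all noise variables lie in $[-\Delta,\Delta]$, it halts only at a query of value at least $\theta-2\Delta$ and continues only at a query of value at most $\theta+2\Delta$.

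We will restart AboveThreshold whenever it halts, letting each copy read only the losses of its own lifetime. This is still $\varepsilon$-DP: the probability of a sequence of halting times is a product in which only one factor involves the changed round.

**Gumbel perturbations.** A variable $Z$ is standard Gumbel if $e^{-Z}$ is exponential with mean 1. Then $\Pr(Z\ge z)\le e^{-z}$, and the density satisfies $f(z+a)\ge e^{-a}f(z)$ for $a\ge0$. For independent standard Gumbels $Z_x$ and reals $w_x$, the variable $\max_x(Z_x+w_x)-\log\sum_xe^{w_x}$ is standard Gumbel, and $x$ is the maximizer with probability proportional to $e^{w_x}$. The difference of two independent standard Gumbels exceeds $a$ with probability $1/(1+e^a)$.

**Learning with a constant number of experts.** Fix the constants $B=16$, $N=10^{14}$ and $n=N+2$, which we have not tried to optimize. Let $C_0$ be a sufficiently large absolute constant, and define
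$$\kappa(b)=\begin{cases}1/b&\text{if }b\ge C_0\,\varepsilon^{-1}\log^{3/2}T,\\ (\log T)/(\varepsilon b)&\text{otherwise.}\end{cases}$$

**Lemma 2.3.** *For every $b\ge C_0\varepsilon^{-1}\log T$ there is an $(\varepsilon/4)$-DP algorithm $\mathcal B_b$ for at most $n$ experts with the following guarantee. On any fixed sequence of at most $T$ losses whose best expert has loss $L$, its expected loss is at most $(1+O(\kappa(b)))L+b/(64n)$.*

The proof uses standard tools and appears in Appendix A.

## 3 Optimal regret for online prediction from experts

The algorithm runs in phases. Each phase has a scale $b$, which acts as an inverse learning rate. We measure progress by the soft minimum
$$F_b(t)=-b\log\Big(\frac1d\sum_xe^{-L_t(x)/b}\Big).$$

A phase draws two independent perturbations $U$ and $V$ of the scores $-L_t(x)/b$. It ends when the initial leader of $U$ is overtaken. Since $V$ is independent of that time, its top score moves on average exactly as $-F_b/b$ does.

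The phase recruits experts into a pool well before they lead $V$. The pool can therefore keep up with the top score of $V$, and it gains a constant more if the lead changes hands. By symmetry, the lead changes in $V$ no later than in $U$ at least half of the time. So each phase beats $F_b$ by $\Omega(b)$ on average, apart from a correction for the last phase.

This surplus pays for multiplying $b$ by $1+\Theta(1/\log d)$. A past loss costs $O(1/b)$ in privacy per phase, so its total cost is a geometric series, however many phases occur.

---

**Algorithm 1: Two perturbed leaders**

*Input:* an initial scale $b_1$. Let $\gamma=1/(128\log d)$ and $b_k=(1+\gamma)^{k-1}b_1$.

Run phases $k=1,2,\dots$ until time $T$. Phase $k$ has scale $b=b_k$. It starts at the time $s$ at which the previous phase ended, with $s=0$ for $k=1$. Each occurrence of $\xi$ is a fresh exponential variable with mean $8n^2/(\varepsilon b)$.

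1. Draw independent standard Gumbels $Z_x,Z'_x$ for $x\in[d]$. Define $U_t(x)=Z_x-L_t(x)/b$ and $V_t(x)=Z'_x-L_t(x)/b$.
2. Set $u=\arg\max_xU_s(x)$, $v=\arg\max_xV_s(x)$ and $P=\{v\}$.
3. For $t=s,s+1,\dots$:
   - **Stop.** If $t=T$, or if $t>s$ and $\max_{x\ne u}U_t(x)+\xi\ge U_t(u)+1$, end the phase at time $\tau=t$.
   - **Alarm.** If $t>s$, the phase has had no alarm, and $\max_{x\ne v}V_t(x)+\xi\ge V_t(v)+1$, raise the alarm.
   - **Recruit.** While $|P|\le N$, $P\ne[d]$ and $\max_{x\notin P}V_t(x)+\xi\ge U_t(u)-B$, add the maximizer to $P$.
   - **Play.** If $t=s$, or if an alarm or a recruitment has just occurred, start a new copy of $\mathcal B_{b_1}$ on $P\cup\{u\}$. Play round $t+1$ with the current copy.

---

A *segment* is the set of rounds played by one copy of $\mathcal B_{b_1}$. A phase has at most $N$ recruits. It therefore has at most $n$ successful tests and at most $n$ segments, each with at most $n$ available experts.

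**Theorem 1.** *Let $b_1\ge b_{\min}:=C_0(\sqrt{m\log d}+\log T)/\varepsilon$. Then Algorithm 1 is $(3\varepsilon/4,\delta)$-DP, and its expected regret is*
$$O\big(b_1\log d+\kappa(b_1)L^\star\big).$$

We prove privacy first and the regret bound second.

### 3.1 Privacy

The *transcript* of a phase consists of $u$, $v$, the outcomes of all tests, and the recruits in order. It does not depend on the randomness of $\mathcal B_{b_1}$. Ties have probability zero and are ignored.

**Lemma 3.1.** *Let $\mathcal S,\mathcal S'$ be loss sequences that differ only in round $j$. Consider a phase with start $s$ and scale $b$, and a transcript with end time $\tau$. The probabilities of this transcript under $\mathcal S$ and $\mathcal S'$ are*

1. *equal, if $j>\tau$;*
2. *within a factor $\exp(2n^2/b)$, if $j\le s$;*
3. *within a factor $\exp(2n^2/b+\varepsilon/4)$, if $s<j\le\tau$.*

*Proof.* Part 1 holds because the phase does not read $\ell_j$. For the other parts we shift the noise, as in the usual analysis of AboveThreshold. We give a translation, depending only on the transcript and the two sequences, that maps noise producing the transcript on $\mathcal S$ to noise producing it on $\mathcal S'$. Exchanging $\mathcal S$ and $\mathcal S'$ gives the reverse inequalities.

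*Part 2.* Extend the transcript by the maximizers $u^+$ and $v^+$ in the successful stop and alarm tests, when these exist. It suffices to treat extended transcripts. Mark the variables $Z_u$, $Z_{u^+}$, $Z'_{v^+}$ and $Z'_x$ for $x$ in the final set $P$. At most $n+2$ variables are marked. Raise each marked variable belonging to an expert $x$ by
$$\big(1+\ell'_j(x)-\ell_j(x)\big)/b\in[0,2/b].$$

On $\mathcal S'$, at every time $t\ge s$, each marked score is now exactly $1/b$ higher than it was on $\mathcal S$. Each unmarked score is at most $1/b$ higher. Every test compares a maximum of scores with a marked score, so failed tests still fail. All recorded maximizers, including $u$ and $v$, are marked. They therefore remain maximizers, and successful tests still succeed. The translation reduces the density by a factor of at most $e^{2(n+2)/b}\le e^{2n^2/b}$.

*Part 3.* Let $y_1,\dots,y_r$ be the recruits, where $r\le N$. Raise $Z_u$ and $Z'_v$ by $2(N+1)/b$, and raise $Z'_{y_i}$ by $2(N+1-i)/b$. The leaders $u$ and $v$ are unchanged.

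Replacing $\ell_j$ moves any difference of two scores by at most $2/b$. In every test, the reference score $U_t(u)$ or $V_t(v)$ has been raised by at least $2/b$ more than any candidate, so failed tests still fail. In the $i$-th recruitment, $y_i$ has been raised by at least $2/b$ more than any other candidate, so it is still the maximizer.

The margin of a successful test falls by at most $2n/b$, and we raise its variable $\xi$ by that amount. In total, at most $n$ Gumbels and $n$ exponentials are raised, each by at most $2n/b$. The Gumbels cost a factor $e^{2n^2/b}$ in density and the exponentials cost a factor $e^{\varepsilon/4}$. ∎

*Proof of privacy in Theorem 1.* Fix sequences that differ in round $j$. Regard the transcripts of all phases with start $s<j$ as a single output. By parts 1 and 3, its two laws are $(\varepsilon/4+2n^2/b_1,0)$-close, and $2n^2/b_1\le\varepsilon/8$.

Given the history, the $i$-th phase after these has scale at least $b_i$. By part 2, its two laws are $(\varepsilon_i,0)$-close with $\varepsilon_i=2n^2/b_i$. Summing geometric series gives
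$$\sum_i\varepsilon_i=O\Big(\frac{\log d}{b_1}\Big),\qquad \sum_i\varepsilon_i^2=O\Big(\frac{\log d}{b_1^2}\Big).$$
Apply the first bound of Lemma 2.2 if $m=\log d$, and the second if $m=\log(1/\delta)$. Since $b_1\ge C_0\sqrt{m\log d}/\varepsilon$, the later phases together cost at most $(\varepsilon/8,\delta)$. The list of all transcripts is therefore $(\varepsilon/2,\delta)$-DP.

Given this list, only one copy of $\mathcal B_{b_1}$ reads $\ell_j$. Releasing the predictions costs a further $\varepsilon/4$. ∎

### 3.2 Regret

A run performs at most $(N+3)T$ tests, and each has $\Pr(\xi>1)\le\exp(-\varepsilon b_1/(8n^2))$. For large $C_0$, with probability at least $1-1/T$ no $\xi$ exceeds 1. In this subsection we replace every $\xi$ by $\min\{\xi,1\}$, which changes the expected loss by at most 1.

Fix a phase with start $s$ and scale $b\ge1$. The *clock* is the collection of the variables $Z_x$ and the noise of the stop tests. It determines $u$ and $\tau$, and it is independent of $Z'$. Define
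$$D_t(x)=V_t(x)-U_t(u),\qquad D^*_t=\max_xD_t(x).$$
In one round, $D_t(x)$ changes by at most $1/b\le1$. We first show that few experts come close to the score of $u$ during a phase.

**Lemma 3.2.** *For every real $a$,*
$$\mathbb E\,\#\Big\{x:\max_{s\le t<\tau}D_t(x)\ge a\Big\}\le6e^{-a}.$$

*Proof.* Let
$$c_t(x)=\max_{s\le r\le t}\exp\big(-L_r(x)/b-U_r(u)\big),\qquad M_t=\sum_xc_t(x).$$
Then $\max_{s\le t<\tau}D_t(x)=Z'_x+\log c_{\tau-1}(x)$. Given the clock, the expected count is thus at most $e^{-a}M_{\tau-1}$. It remains to show that $\mathbb EM_{\tau-1}\le6$.

By the formula for a maximum of Gumbels, $M_s$ is exponential with mean 1. Condition on $u$ and $Z_u$, which determine the nondecreasing sequence $(M_t)$. The variables $e^{-Z_x}$ for $x\ne u$ are then independent unit exponentials conditioned to exceed $c_s(x)$.

If $\tau>t$, then $U_r(x)<U_r(u)+1$ for all $x\neq u$ and $s\le r\le t$. Equivalently, $e^{-Z_x}>c_t(x)/e$ for all $x\ne u$. Hence
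$$\Pr(\tau>t\mid u,Z_u)\le\prod_{x\ne u}e^{c_s(x)-c_t(x)/e}\le e^{M_s-M_t/e},$$
where the last step uses $c_t(u)=c_s(u)$.

For $y\ge0$, apply this at the first $t$ with $M_t/e-M_s>y$, if there is one. We obtain $\Pr(M_{\tau-1}/e-M_s>y)\le e^{-y}$. Therefore $\mathbb EM_{\tau-1}\le e(1+\mathbb EM_s)=2e<6$. ∎

Let $H$ be the sum, over the segments of the phase, of the loss of the best available expert in that segment. The key lemma says that $H$ beats the soft minimum.

**Lemma 3.3.**
$$\mathbb E\big[H-(F_b(\tau)-F_b(s))\big]\le-\frac b{32}+\frac b4\Pr(\tau=T).$$

*Proof.* A *strategy* picks one available expert for each segment. Its *gain* is the loss of $u$ minus its own loss, divided by $b$. Following $x$ in rounds $t_1+1,\dots,t_2$ gains $D_{t_2}(x)-D_{t_1}(x)$. The best gain over the phase is
$$g=\big(L_\tau(u)-L_s(u)-H\big)/b,$$
and $g\ge0$ because $u$ is always available.

Put $Y=D^*_\tau-D^*_s$. For fixed $t$, the mean of $\max_xV_t(x)$ equals $-F_b(t)/b$ plus a constant that does not depend on $t$. Conditioning on the clock therefore gives
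$$\mathbb E[g-Y]=\mathbb E\big[F_b(\tau)-F_b(s)-H\big]/b.\tag{2}$$
We bound the left side from below.

*Step 1: two events.* Let $\mathcal G$ be the event that there are fewer than $N$ recruits and that $D^*_s\ge2-B$. Every recruit $x$ has $D_t(x)\ge-B-1$ for some $t\in[s,\tau)$. Also, $D_s^*$ is a difference of two independent standard Gumbels. Lemma 3.2 and Markov's inequality give
$$\Pr(\mathcal G^c)\le6e^{B+1}/N+e^{2-B}<4\cdot10^{-6}.$$

Let $\sigma$ be the first $t\in(s,T)$ at which the alarm test would succeed if the phase were never stopped. Set $\sigma=\infty$ if there is no such $t$. Define $\sigma_0$ in the same way for the stop test, so that $\tau=\min\{\sigma_0,T\}$. These two times are independent and identically distributed. Thus $\Pr(\sigma\le\sigma_0)\ge1/2$, and so $\Pr(\sigma\le\tau)\ge1/2-\Pr(\tau=T)$.

Write $p_x=\Pr(v=x)$. The probability that $V_s(v)$ exceeds all other values of $V_s$ by at least $1/4$ is
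$$\sum_x\frac{p_xe^{-1/4}}{p_xe^{-1/4}+1-p_x}\ge e^{-1/4}\ge\frac34.$$
Let $\mathcal W$ be the event that this gap occurs and $\sigma\le\tau$. Then $\Pr(\mathcal W)\ge1/4-\Pr(\tau=T)$.

*Step 2: following one expert.* Assume $\mathcal G$, and let $t$ be the last round of a segment. We claim that for every $x$, some strategy for rounds $s+1,\dots,t$ gains at least
$$D_t(x)-\max\{D_s(x),\,1-B\}.\tag{3}$$
Since the cap on recruits is never reached, after the recruitment step at any time $r<\tau$, every $x\notin P$ has $D_r(x)<-B$. There are three cases.

- If $x$ joins $P$ at time $s$, follow it throughout.
- If $x$ joins at a time $r\in(s,t)$, then $D_r(x)\le1-B$. Follow $u$ until time $r$ and $x$ afterwards.
- Otherwise $D_t(x)\le1-B$, so (3) is nonpositive. Follow $u$ throughout.

Apply (3) with $t=\tau$ and the maximizer of $D_\tau$. Since $D_s^*\ge2-B$, this shows that $g\ge Y$ on $\mathcal G$.

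*Step 3: the surplus.* On $\mathcal G\cap\mathcal W$, every $x\ne v$ satisfies $\max\{D_s(x),1-B\}\le D^*_s-1/4$. If some $x\ne v$ maximizes $D_\tau$, then (3) gives $g\ge Y+1/4$.

Otherwise $v$ maximizes $D_\tau$. The time $\sigma\le\tau$ ends a segment, and since $\xi\le1$, some $x\ne v$ has $D_\sigma(x)\ge D_\sigma(v)$. Use (3) for this $x$ up to time $\sigma$, and follow $v$ afterwards. The gain is at least
$$D_\sigma(x)-D^*_s+\tfrac14+D_\tau(v)-D_\sigma(v)\ge Y+\tfrac14.$$
Combining this with Step 2 and $g\ge0$, we always have
$$g\ge Y+\tfrac14\mathbf 1_{\mathcal W}-\big(Y^++\tfrac14\big)\mathbf 1_{\mathcal G^c},\qquad\text{where }Y^+=\max\{Y,0\}.\tag{4}$$

*Step 4: the error term.* Since $D^*_\tau\le D^*_{\tau-1}+1$, Lemma 3.2 gives $\Pr(D^*_\tau\ge a)\le6e^{1-a}$. Also $\Pr(D^*_s\le-a)\le e^{-a}$. Hence $\Pr(Y\ge y)\le18e^{-y/2}$, which integrates to $\mathbb E(Y^+)^2\le144$.

By Cauchy–Schwarz, the term subtracted in (4) has mean at most $13\sqrt{\Pr(\mathcal G^c)}<1/32$. Thus
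$$\mathbb E[g-Y]\ge\frac1{16}-\frac14\Pr(\tau=T)-\frac1{32},$$
and (2) completes the proof. ∎

*Proof of the regret bound in Theorem 1.* Let the phases have endpoints $0=s_0<\dots<s_K=T$, and let $H_k$ be the value of $H$ in phase $k$. We have $F_b(0)=0$, and $F_b(t)$ is nondecreasing in $b$ by the power mean inequality. Therefore
$$\sum_{k\le K}\big(F_{b_k}(s_k)-F_{b_k}(s_{k-1})\big)\le F_{b_K}(T)\le L^\star+b_K\log d.$$
Apply Lemma 3.3 to each phase conditionally on the earlier ones, and sum. Only phase $K$ ends at $T$, so
$$\mathbb E\sum_{k\le K}H_k\le L^\star+\big(\log d+\tfrac14\big)\,\mathbb Eb_K-\frac1{32}\,\mathbb E\sum_{k\le K}b_k.$$
Now $\log d+\frac14\le2\log d$ and $b_K=b_1+\gamma\sum_{k<K}b_k$. By the choice of $\gamma$,
$$\mathbb E\sum_{k\le K}\Big(H_k+\frac{b_k}{64}\Big)\le L^\star+2b_1\log d.\tag{5}$$

Given the transcripts, each copy of $\mathcal B_{b_1}$ faces a fixed loss sequence. A phase has at most $n$ segments, so Lemma 2.3 bounds the conditional expected loss of phase $k$ by $(1+O(\kappa(b_1)))H_k+b_1/64$. By (5), and accounting for the truncation of $\xi$, the total expected loss is at most
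$$\big(1+O(\kappa(b_1))\big)(L^\star+2b_1\log d)+1.$$
The claim follows because $\kappa(b_1)\le1$. ∎

**Remark.** Inequality (5) gives $\mathbb E(1+\gamma)^K\le2+T$, so $\mathbb EK=O(\log d\log T)$ by Jensen's inequality. Without privacy, for $T\ge\log d$, one may take $\xi=0$, plain Hedge on each segment, and $b_1=\Theta(\sqrt{T/\log d})$. The expected regret is then $O(\sqrt{T\log d})$, and the expected number of distinct experts played is $O(\log d\log T)$. This answers, in expectation, another question of [AFK+26].

### 3.3 An adaptive algorithm

The best initial scale depends on $L^\star$. As in [AFKT23a, LY26], we remove this dependence by doubling. Each run receives its own block of losses, so the privacy budget does not have to be divided among the runs.

---

**Algorithm 2: Doubling the initial scale**

For blocks $i=0,1,\dots$:

1. Set $\beta_i=2^ib_{\min}$ and $\Lambda_i=\beta_i\log d/\kappa(\beta_i)$.
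2. Discard all earlier losses and start Algorithm 1 with $b_1=\beta_i$ and horizon $T$.
3. Start AboveThreshold with privacy parameter $\varepsilon/4$ and threshold $2\Lambda_i$. After each round, query the loss of the best expert on the current block. End the block when AboveThreshold halts.

---

**Theorem 2.** *Algorithm 2 is $(\varepsilon,\delta)$-DP. On every loss sequence, its expected regret is bounded by (1).*

*Proof.* The block boundaries are $(\varepsilon/4)$-DP and do not depend on the runs of Algorithm 1. Given the boundaries, only one run reads the changed loss. Privacy follows from Theorem 1.

With probability at least $1-1/T$, all noise variables in step 3 have absolute value at most $b_{\min}/2$. The complementary event adds at most 1 to the expected regret. Fix noise values satisfying this bound.

Since $\Lambda_i\ge b_{\min}$, the best expert of block $i$ has loss at most $4\Lambda_i$ on that block. This loss is at least $\Lambda_i$ unless the block is the last one. Apply Theorem 1 to the block, padded with zero losses to length $T$. The expected regret on the block is $O(\beta_i\log d)$. The block optima sum to at most $L^\star$. Hence the total expected regret is $O(\beta_I\log d)$, where $I$ is the index of the last block.

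If $I=0$, this is $O(\Pi)$. Otherwise put $\beta=\beta_{I-1}=\beta_I/2$. Then $\beta\log d/\kappa(\beta)=\Lambda_{I-1}\le L^\star$, and there are two cases.

- If $\beta\ge C_0\varepsilon^{-1}\log^{3/2}T$, this gives $\beta\log d\le\sqrt{L^\star\log d}$.
- If $\beta<C_0\varepsilon^{-1}\log^{3/2}T$, it gives $\beta\log d\le\sqrt{L^\star\log d\log T/\varepsilon}$. So $\beta\log d$ is at most $C_0$ times the minimum in (1). ∎

## 4 Faster rates for DP-OCO

In this section only, $d$ denotes the dimension. We discretize the domain, as in [AFKT23a]. The resulting algorithm does not need convexity, but its running time is exponential in $d$.

**Theorem 3.** *Let $\mathcal X\subset\mathbb R^d$ be compact with diameter at most 1. Let $\ell_1,\dots,\ell_T:\mathcal X\to[0,1]$ be 1-Lipschitz and fixed in advance, and let $L^\star=\min_{x\in\mathcal X}\sum_t\ell_t(x)$. There is an $(\varepsilon,\delta)$-DP algorithm with expected regret*
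$$O\left(\sqrt{L^\star d\log T}+\frac{(d\log T)^{3/2}\sqrt{\min\{d\log T,\log(1/\delta)\}}+d\log^{5/2}T}{\varepsilon}\right).$$

*Proof.* By a volume argument, $\mathcal X$ has a $(1/T)$-net of at most $(2T+1)^d$ points. Some point of the net has total loss at most $L^\star+1$. Apply Theorem 2 with the net as the set of experts. ∎

## 5 Lower bounds

We now show that the main privacy term in (1) is needed even when some expert has zero loss.

**Theorem 4.** *There are absolute constants $c>0$ and $d_0$ such that the following holds. Let $d\ge d_0$ and $0\le\delta\le(\varepsilon/\log d)^2$. For every $(\varepsilon,\delta)$-DP algorithm there is a sequence $\ell_1,\dots,\ell_T\in\{0,1\}^d$ with $L^\star=0$ on which*
$$\mathbb E\sum_{t=1}^T\ell_t(x_t)\ge c\,\min\Big\{T,\ \frac{\sqrt m\,\log^{3/2}d}{\varepsilon}\Big\}.$$

The adversary draws its losses from the rows of a random matrix. It also eliminates a random half of the experts $k=\Theta(\log d)$ times. A learner with small loss must then reveal $\Omega(k)$ distinct good columns of the matrix, and the next lemma limits any private method for doing so.

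Let $\theta_1,\dots,\theta_d$ be independent with density $\pi(\theta)\propto e^{k\theta}$ on $[0,1]$. Given these, let $X\in\{0,1\}^{J\times d}$ have independent entries $X_{jx}\sim\mathrm{Ber}(\theta_x^2)$. Write $\bar X_x$ for the mean of column $x$. Using $\theta_x^2$ as the bias keeps the variance of the fingerprinting score bounded near zero bias, where the perfect experts lie.

**Lemma 5.1.** *Let $\varepsilon'\ge1$. Let $\mathcal M$ be $(\varepsilon',2/k)$-DP with respect to changing one row of $X$, and suppose it outputs a set $S\subseteq[d]$ with $|S|\le k$. With $A=6\sqrt{k\varepsilon'}$,*
$$\mathbb E\sum_{x\in S}(1-\bar X_x)\le2+A+\frac{2JA}k.$$

*Proof.* Let $\phi(\theta,z)$ be either $\theta-z/\theta$ or $\theta^2-z$. For $z\sim\mathrm{Ber}(\theta^2)$, both choices have mean zero, have variance at most 1, and are bounded above by 1. We first show that for each row $j$,
$$\mathbb E\sum_{x\in S}\phi(\theta_x,X_{jx})\le A.\tag{6}$$

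Call this sum $\Xi$. Let $S'$ be the output of $\mathcal M$ when row $j$ is replaced by a fresh draw given $\theta$. Let $\Xi'=\sum_{x\in S'}\phi(\theta_x,X_{jx})$, still evaluated on the original row. Given $\theta$, the set $S'$ is independent of that row.

The inequality $e^z\le1+z+z^2$ for $z\le1$ gives $\mathbb Ee^{a\Xi'}\le e^{a^2k}$ for $0\le a\le1$. Hence $\Pr(\Xi'>y)\le e^{-y^2/(4k)}$ for $0\le y\le k$. By privacy, $\Pr(\Xi>y)\le e^{\varepsilon'}\Pr(\Xi'>y)+2/k$. Since $\Xi\le k$,
$$\mathbb E\,\Xi\le\int_0^k\min\big\{1,e^{\varepsilon'-y^2/(4k)}\big\}\,dy+2\le2\sqrt{k\varepsilon'}+2\sqrt k+2\le A.$$
This proves (6).

Now fix $x$ and let $f(\theta)=\Pr(x\in S\mid\theta_x=\theta)$, which is a polynomial in $\theta$. Differentiating the likelihood of column $x$ gives, for $0<\theta<1$,
$$\mathbb E\Big[\mathbf 1\{x\in S\}\sum_{j=1}^J\Big(\theta-\frac{X_{jx}}\theta\Big)\ \Big|\ \theta_x=\theta\Big]=-\frac{1-\theta^2}2f'(\theta).$$
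Integrate by parts against $\pi$, using $\pi'=k\pi$:
$$-\int_0^1\frac{1-\theta^2}2f'\pi\,d\theta=\frac{f(0)\pi(0)}2+\int_0^1\Big(\frac k2(1-\theta^2)-\theta\Big)f\pi\,d\theta.$$
The boundary term is nonnegative. Summing over $x$ and applying (6) with the first choice of $\phi$ yields
$$JA\ge\frac k2\,\mathbb E\sum_{x\in S}(1-\theta_x^2)-k.$$
Averaging (6) over $j$ with the second choice yields $\mathbb E\sum_{x\in S}(\theta_x^2-\bar X_x)\le A$. The two inequalities together give the lemma. ∎

*Proof of Theorem 4.* Set
$$k=\Big\lfloor\frac{\log d}4\Big\rfloor,\qquad G=\Big\lceil\frac{1+10^{-5}m}\varepsilon\Big\rceil,\qquad\varepsilon'=G\varepsilon,\qquad J=\Big\lfloor\frac{k^{3/2}}{100\sqrt{\varepsilon'}}\Big\rfloor.$$
For large $d$ we have $m\le5k$, so
$$1+10^{-5}m\le\varepsilon'\le2+10^{-5}m\le10^{-4}k.$$
It follows that $J\ge k$ and $JG=\Omega(\varepsilon^{-1}\sqrt m\log^{3/2}d)$. It suffices to prove a lower bound of $R/16$, where $R=\min\{T,JG/4\}$.

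Suppose first that $R<k$. Label the experts with $k$-bit strings so that every string is used. In each round $t\le\min\{T,k\}$, give loss 1 to the experts whose $t$-th bit differs from a fresh random bit. All other losses are zero. Then $L^\star=0$, and every algorithm has expected loss $\min\{T,k\}/2\ge R/2$.

Now let $R\ge k$. Put $w=\lfloor R/k\rfloor$ and $T_0=kw\ge R/2$. Assume for contradiction that the algorithm has expected loss at most $T_0/8$ on every binary sequence with $L^\star=0$.

*The adversary.* Draw $X$ as above. Independently, draw independent lifetimes $h_x\ge1$ with $\Pr(h_x\ge i)=2^{1-i}$ for integers $i\geq 1$. Divide the first $T_0$ rounds into $k$ stages of $w$ rounds. In round $t$ of stage $i$, draw a uniform row index $I_t\in[J]$ and set
$$\ell_t(x)=\begin{cases}X_{I_t,x}&\text{if }h_x\ge i,\\1&\text{otherwise.}\end{cases}$$
There is one exception: if the index $I_t$ has already been drawn at least $G$ times, set $\ell_t=0$. All losses after round $T_0$ are zero. In each round the exception has probability at most $T_0/(JG)\le1/4$.

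*Realizability.* An expert has zero loss if $h_x\ge k$ and its column is zero. The density $\pi$ is at least $e^{-k}$. When $\theta_x\le(2J)^{-1/2}$, the column is zero with probability at least $1/2$. So the experts satisfy both conditions independently, each with probability at least $(2e)^{-k}(2J)^{-1/2}$.

Since $d\ge e^{4k}$ and $J\le k^{3/2}$, for large $d$ we have $L^\star=0$ with probability at least $7/8$. The expected loss against this adversary is thus at most $T_0/4$.

*Extracting a selector.* Let $y_i$ be the expert played in a uniformly random round of stage $i$. Define
$$S=\{y_i:\ i\in[k],\ h_{y_i}=i\}.$$
Different stages contribute different experts, and $|S|\le k$.

The index $I_t$ is independent of $(x_t,X,h)$. So for a round $t$ of stage $i$,
$$\mathbb E[1-\ell_t(x_t)]\le\mathbb E\big[\mathbf 1\{h_{x_t}\ge i\}(1-\bar X_{x_t})\big]+\tfrac14.$$
Averaging over the first $T_0$ rounds gives
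$$\sum_{i=1}^k\mathbb E\big[\mathbf 1\{h_{y_i}\ge i\}(1-\bar X_{y_i})\big]\ge\frac k2.$$

The losses through stage $i$ depend on the lifetimes only through the values $\min\{h_x,i\}$. Given these values, $X$ and $y_i$, an expert with $h_x\ge i$ has $h_x=i$ with probability $1/2$. Therefore
$$\mathbb E\sum_{x\in S}(1-\bar X_x)\ge\frac k4.\tag{7}$$

*Privacy of the selector.* Fix the lifetimes, the row indices and the sampled rounds, all of which are independent of $X$. Changing one row of $X$ changes at most $G$ losses. Applying the privacy guarantee $G$ times shows that the map $X\mapsto S$ is $(\varepsilon',\delta')$-DP with
$$\delta'=\delta\,\frac{e^{G\varepsilon}-1}{e^\varepsilon-1}\le\frac{e^2\sqrt\delta}\varepsilon\le\frac{e^2}{\log d}\le\frac2k.$$
The first inequality uses $\varepsilon'\le2+m/2$ and $m\le\log(1/\delta)$.

Lemma 5.1 now applies, with $A\le0.06k$ and $2JA/k\le0.12k$. It bounds the left side of (7) by $2+0.18k$, which is less than $k/4$ for large $d$. This is a contradiction. ∎

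**Corollary 5.** *Let $d\ge d_0$, $\delta\le(\varepsilon/\log d)^2$ and $0\le L\le T$. Assume that either*

- *$\log^3T\le m\log d$, or*
- *$L=T$ and $\log^3(1/\varepsilon)\le m\log d$.*

*Then the minimax expected regret of $(\varepsilon,\delta)$-DP algorithms over sequences with $L^\star\le L$ is*
$$\Theta\left(\min\Big\{T,\ \sqrt{L\log d}+\frac{\sqrt m\,\log^{3/2}d}\varepsilon\Big\}\right).$$

*Proof.* For the lower bound, Theorem 4 supplies the privacy term, which dominates if $L<\log_2d$. Otherwise we also use the classical non-private construction. Label the experts with all strings of $k=\lfloor\log_2d\rfloor$ bits. Give each bit $\lfloor L/k\rfloor$ rounds, in each of which a fair coin decides which value of that bit has loss 1. All other losses are zero. Then $L^\star\le L$, and every algorithm has expected regret $\Omega(k\sqrt{L/k})=\Omega(\sqrt{L\log d})$.

The upper bound follows from Theorem 2 and the trivial bound $T$ whenever $\log^3T=O(m\log d)$. This covers the first assumption. It also covers the second when $T\le(\varepsilon^{-1}\log d)^4$. For larger $T$ we have $\varepsilon^{-1}\log d\log^{3/2}T\le T^{1/4}\log^{3/2}T=O(\sqrt T)$, so Theorem 2 again suffices. ∎

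## 6 Conclusion

Against oblivious adversaries, a private algorithm can attain the optimal regret $\sqrt{L^\star\log d}$ at an additive cost. As a function of $d$, this cost is $\varepsilon^{-1}\sqrt m\log^{3/2}d$, and it is already necessary in the realizable case.

Three questions remain. For very long horizons, the last term of (1) can exceed $\Pi$ by a factor $\sqrt{\log T}$. This term comes only from Lemma 2.3, so removing it is a question about a constant number of experts. Second, the optimal high-probability regret is unknown. Finally, our hard instances are not convex, which leaves the optimal dependence on the dimension in DP-OCO open.

## References

- [AFK+26] H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, K. Talwar. A few experts suffice: near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.
- [AFKT23a] H. Asi, V. Feldman, T. Koren, K. Talwar. Near-optimal algorithms for private online optimization in the realizable regime. arXiv:2302.14154, 2023.
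- [AFKT23b] H. Asi, V. Feldman, T. Koren, K. Talwar. Private online prediction from experts: separations and faster rates. COLT 2023.
- [AKLT24] H. Asi, T. Koren, D. Liu, K. Talwar. Private online learning via lazy algorithms. arXiv:2406.03620, 2024.
- [AS17] N. Agarwal, K. Singh. The price of differential privacy for online learning. ICML 2017.
- [AT18] J. Altschuler, K. Talwar. Online learning over a finite action set with limited switching. COLT 2018.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- [CSS11] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- [DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
- [DNRR15] C. Dwork, M. Naor, O. Reingold, G. Rothblum. Pure differential privacy for rectangle queries via private partitions. ASIACRYPT 2015.
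- [DR14] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science, 2014.
- [FS97] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.
- [KV05] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- [LWY24] B. Li, W. Wang, P. Ye. The limits of differential privacy in online learning. arXiv:2411.05483, 2024.
- [LY26] B. Li, P. Ye. Private online prediction from experts with small losses. arXiv:2610.29575, 2026.
- [SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.
- [SU17] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.

## A Private learning with a constant number of experts

We prove Lemma 2.3 using the small-loss bound for Hedge [FS97]. Suppose the losses lie in $[0,Q]$ and $q_t(x)\propto p(x)e^{-\eta L_{t-1}(x)}$ for a prior $p$. Then for every expert $x$,
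$$\sum_t\langle q_t,\ell_t\rangle\le(1+\eta Q)\Big(\sum_t\ell_t(x)+\frac{\log(1/p(x))}\eta\Big).\tag{8}$$

Put $r=b/(64n)$ and $\eta=4(\log n)/r=O(1/b)$. In both cases below, $\mathcal B_b$ maintains private estimates $\hat L_t$ of the cumulative losses and samples $x_t$ from $q_t\propto e^{-\eta\hat L_{t-1}}$. We must bound its expected loss by $(1+O(\kappa(b)))L+r$.

**Case 1: $b\ge C_0\varepsilon^{-1}\log^{3/2}T$.** We follow [AS17]. Let $h=\lceil\log_2T\rceil+1$. Add $\mathrm{Lap}(4nh/\varepsilon)$ noise to the loss of each expert on each dyadic interval. One round affects at most $nh$ of these sums, so this is $(\varepsilon/4)$-DP.

Each prefix is a union of at most $h$ dyadic intervals. Add fresh noise so that every prefix estimate contains exactly $h$ Laplace variables per expert. The errors $\hat L_t-L_t$ then all have the law of a single vector $W$ that does not depend on the data, and $\mathbb E\|W\|_\infty=O(\varepsilon^{-1}\log^{3/2}T)$.

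By linearity of expectation, the expected loss is unchanged if the same $W$ is used in every round. That algorithm is Hedge with prior $p\propto e^{-\eta W}$. By (8), its expected loss is at most
$$(1+\eta)\big(L+r/4+2\,\mathbb E\|W\|_\infty\big).$$
For large $C_0$ this is at most $(1+\eta)L+r$.

**Case 2: $b<C_0\varepsilon^{-1}\log^{3/2}T$.** We partition each expert's losses privately, in the manner of [DNRR15]. A similar delayed update appears in [LY26].

For each expert, run AboveThreshold with privacy parameter $\varepsilon/(8n)$ and threshold $4\Delta$ on the loss $a$ accumulated since that expert's last report. When it halts, report $\hat a=a+\mathrm{Lap}(8n/\varepsilon)$ and restart it. Let $\hat L_t(x)$ be the sum of the reports of $x$ through round $t$. One round affects one copy of AboveThreshold and one report per expert, so this is $(\varepsilon/4)$-DP.

Draw all $O(nT)$ noise variables in advance. Choose $\Delta=\Theta(\varepsilon^{-1}\log T)$ with $\Delta\ge1$, so that they all lie in $[-\Delta,\Delta]$ with probability at least $1-1/T$. Condition on this event, at a cost of at most 1 in expected loss. The variables remain independent and symmetric. Every report has $a\in[2\Delta,7\Delta]$ and $\hat a\in[0,8\Delta]$, and each expert ends with unreported loss at most $7\Delta$.

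Order the reports $i=1,2,\dots$ by time, breaking ties by expert. Let $y_i$ be the expert of report $i$, and let $q^i$ be the Hedge distribution formed from the earlier reports. If report $i$ covers round $t$, then $q_t(y_i)\le q^i(y_i)$, because only nonnegative reports of other experts arrive in between. Hence
$$\sum_t\langle q_t,\ell_t\rangle\le\sum_iq^i(y_i)\,a_i+7n\Delta.$$

Treat report $i$ as a loss vector supported on $y_i$. For the best expert $x$, inequality (8) gives
$$\sum_iq^i(y_i)\,\hat a_i\le(1+8\eta\Delta)\Big(\sum_{i:\,y_i=x}\hat a_i+\frac r4\Big).$$
Given the AboveThreshold noise, the schedule of reports is fixed, and $\hat a_i-a_i$ has mean zero and is independent of $q^i$. We may therefore replace $\hat a_i$ by $a_i$ in expectation on both sides. The expected loss is at most
$$(1+8\eta\Delta)(L+r/4)+7n\Delta+1.$$
Since $b\ge C_0\varepsilon^{-1}\log T$, for large $C_0$ this is at most $(1+8\eta\Delta)L+r$. Finally, $\eta\Delta=O(\kappa(b))$. ∎
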